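# Deriving the High-dimensional Bias of Kernel-based Particle Inference from One Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) approximates a distribution by interacting particles, whose spread is too small in high dimensions. Ba et al. (2019) quantified this for a unit Gaussian target. With $n$ weakly correlated particles in dimension $d$ and $n/d\to\gamma\in(0,1)$, the equilibrium variance tends to $\gamma/(e-1)$ for SVGD and to $1$ for MMD-descent. Their derivation goes through the limiting spectrum of a random kernel matrix. We prove both limits in a few lines, by taking the inner product of the fixed-point equation with a single particle. The key observation is that the repulsive forces sum to zero, which lets us center the kernel weights exactly and leaves only second-order errors from the other particles. The proof is deterministic, uses no spectral theory, and gives convergence rates.

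## 1. Introduction

SVGD (Liu and Wang, 2016) moves a set of particles under two forces: one attracts them to likely regions of the target, and the other keeps them apart. In high dimensions these forces balance at too small a variance (Zhuo et al., 2017). Ba et al. (2019, Proposition 2) computed this variance for a Gaussian target, and showed that gradient descent on the maximum mean discrepancy (MMD-descent) has no such bias. They write stationarity as a matrix equation and apply a spectral limit theorem for Euclidean random matrices (Bordenave, 2013). They then control the Gram matrix by the Hoffman–Wielandt inequality and infer the variance from the limiting spectrum.

We replace all of these steps by one scalar identity for each algorithm. The only tools are the symmetry of the kernel, first-order estimates for the exponential and logarithm, and the convolution of two Gaussians. The theorem is stated in Section 3, and **Appendix B contains its entire proof**. Appendix A checks that our statement covers the original one, discusses earlier work, and adds two results that the proof does not use.

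## 2. Balancing the Forces in SVGD and MMD-Descent

Let $p$ be a target density, $k$ a kernel, and $x_1,\dots,x_n\in\mathbb R^d$ the particles. The two algorithms move $x_j$ in the directions

$$\Delta^{\rm SVGD}(x_j)=\underbrace{\frac1n\sum_{i=1}^n k(x_i,x_j)\nabla\log p(x_i)}_{\text{driving force}}+R_j, \tag{1}$$

$$\Delta^{\rm MMD}(x_j)=\underbrace{-\mathbb E_{y\sim p}[\nabla_y k(x_j,y)]}_{\text{driving force}}+R_j. \tag{2}$$

They share the repulsive force $R_j=\frac1n\sum_i\nabla_y k(y,x_j)|_{y=x_i}$. A configuration is a *fixed point* if the update vanishes at every particle.

**Target and Kernel.** As in Ba et al. (2019, Appendix C), we take

$$p=\mathcal N(0,I_d),\qquad k(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\sigma^2}\Big),\qquad \sigma^2=dv, \tag{3}$$

where $v>0$ is the value around which $\|x_i\|^2/d$ concentrates. One number measures both the concentration of the norms and the correlation between particles:

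$$\varepsilon=\max_{i,j}|g_{ij}-\delta_{ij}|,\qquad\text{where } g_{ij}=\frac{x_i^\top x_j}{dv}. \tag{4}$$

With $\bar x$ the particle mean, the dimension-averaged marginal variance is

$$\frac1{nd}\sum_i\|x_i-\bar x\|^2=v\Big(\frac1n\sum_i g_{ii}-\frac1{n^2}\sum_{i,j}g_{ij}\Big)=v\,\big(1+O(\varepsilon+n^{-1})\big).$$

It therefore suffices to determine $v$.

## 3. Explaining the Variance Collapse

**Centering the Driving Force.** The inner product of $x_1$ with its SVGD driving force is proportional to $\sum_i k(x_i,x_1)g_{i1}$. The term $i=1$ is close to $1$. A direct bound on the remaining terms gives $O(n\varepsilon)$, which can be nearly $\sqrt n$ under the original hypothesis. This is the difficulty in the theorem.

However, the repulsive forces cancel in pairs, so at a fixed point the driving forces also sum to zero. We may therefore subtract their average, which centers the kernel weights. Each term with $i\ne1$ becomes a product of two small factors, and the error falls to $O(n\varepsilon^2+n^{-1})$. Only the particle's interaction with itself survives.

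**Deriving the Equilibrium Variance.** Equating the driving and repulsive forces along $x_1$ gives the following.

**Proposition 1** *In the setting (3), consider a sequence of configurations with $n,d\to\infty$, along which $v>0$ may vary.*

*(i) If they are fixed points of SVGD and $n\varepsilon^2\to0$, then*

$$v=\frac{1}{e-1}\cdot\frac nd\cdot\big(1+O(n\varepsilon^2+n^{-1})\big).$$

*(ii) If they are fixed points of MMD-descent and $\varepsilon\to0$, then*

$$v=1+O(\varepsilon+n^{-1}+d^{-1}).$$

*The implied constants are absolute. In particular, if $n/d\to\gamma\in(0,1)$, then $v^{\rm SVGD}\to\gamma/(e-1)$ and $v^{\rm MMD}\to1$.*

The hypothesis of Ba et al. (2019) gives $\varepsilon=O(d^{-1/2-\xi}+n^{-1})$ for some $\xi>0$, so Proposition 1 contains their theorem (Appendix A.1). The condition in (i) cannot be relaxed to $n\varepsilon^2=O(1)$ (Proposition 3).

## Appendix A. Additional Information

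### A.1. Background on the Assumptions

**The Original Hypothesis.** Assumption A2 of Ba et al. (2019) requires that, with probability tending to one and uniformly over $i\ne j$,

$$\frac{\|x_i\|^2}{d}=v+O(d^{-1/2-\xi}),\qquad \frac{x_i^\top x_j}{d}=-\frac{v}{n-1}+O(d^{-1/2-\xi}).$$

Here $v$ is a positive constant or, more generally, bounded away from zero. This convention is implicit in their statement: otherwise $x_1=\dots=x_n=0$ with $v=1/d$ would be a counterexample for both algorithms.

Dividing by $v$ gives $\varepsilon=O(d^{-1/2-\xi}+n^{-1})$. Since $n/d\to\gamma$, we get $n\varepsilon^2=O(d^{-2\xi}+n^{-1})\to0$. Our estimates are deterministic, so they hold on the same events. For random particles, the marginal variance thus converges in probability.

**The Median Bandwidth.** Suppose $\sigma^2$ is instead half the median of $\|x_i-x_j\|^2$ over $i<j$. Then $|\sigma^2/(dv)-1|\le2\varepsilon$. Redefining $v$ as $\sigma^2/d$ restores (3), and the new error in (4) is at most $3\varepsilon/(1-2\varepsilon)$. Proposition 1 therefore covers this choice too.

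### A.2. Related Works

**Variance Collapse.** Zhuo et al. (2017) related the collapse to the weakening of the repulsive force in high dimensions. The two limits in Proposition 1 are due to Ba et al. (2019), whose approach draws on kernel random matrix theory (El Karoui, 2010; Bordenave, 2013). Their later paper (Ba et al., 2022) also derives the equilibrium variances under near-orthogonality. As we recall it, that paper uses a Taylor approximation of the kernel matrix and treats general distance kernels. We have not rechecked its proof, and we claim no novelty for the form of our hypothesis or for the formula in Proposition 2. Zhou and Qiu (2023) bound the particle norms and the covariance error at fixed points. Priser et al. (2025) and MacDonald et al. (2025) study variants of SVGD that counteract the collapse.

**Identities at Fixed Points.** Pairing a force balance with position is the classical virial argument of mechanics, and the cancellation of pair forces is equally classical. Liu and Wang (2018) use linear combinations of the SVGD fixed-point equations to obtain moment identities. The entrywise kernel estimate and the Gaussian integral in Appendix B also appear in Ba et al. (2019), and we derive both again. Our contribution is to use the centered identity (9) in place of the spectral analysis. We know of no earlier proof along these lines.

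### A.3. Additional Propositions

Both results below concern the target $\mathcal N(0,I_d)$ and use the notation of Appendix B.

**Proposition 2 (Other Kernels and Bandwidths)** *Let $k(x,y)=f(\|x-y\|^2/(2\sigma^2))$ with $f\in C^1[0,\infty)$. Consider SVGD fixed points with $n\to\infty$, $n\varepsilon^2\to0$ and $s_n:=dv/\sigma^2\to s\in(0,\infty)$, where $f(s)\ne f(0)$. Then*

$$\frac{dv}{n}\to\frac{-sf'(s)}{f(0)-f(s)}.$$

**Proof:** Put $r_{ij}=\|x_i-x_j\|^2/(2\sigma^2)$, which is $s_n+O(\varepsilon)$ for $i\neq j$. The forces $R_j=-(n\sigma^2)^{-1}\sum_i f'(r_{ij})(x_j-x_i)$ still sum to zero, so (9) holds. Its left side tends to $-sf'(s)$. Since $K_{ij}=f(s_n)+O(\varepsilon)$ for $i\ne j$, the sum on its right side is $f(0)-f(s_n)+O(n\eta^2)$. ∎

**Proposition 3 (Existence and Sharpness)** *Assume (3) and $2\le n\le d$.*

*(a) Each algorithm has a fixed point with $\varepsilon=1/n$. For SVGD it has exactly $v=n/((e-1)d)$.*

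*(b) For primes $n\equiv1\pmod4$, SVGD has fixed points with $n\varepsilon^2\to1$ and $dv/n\to1/e$ as $n\to\infty$.*

**Proof:** Any positive semidefinite $n\times n$ matrix $G=(g_{ij})$ can be realized as $X^\top X/(dv)$, with $X=[x_1,\dots,x_n]$ and any $v>0$. The matrix $K=(K_{ij})$ depends only on $G$, and $GM=0$ implies $XM=0$ for any matrix $M$. Suppose $XK=\lambda X$ and every row of $K$ sums to $D$, where $D>\lambda>0$. By (6), the SVGD equations (8) then hold for

$$dv=D/\lambda-1. \tag{5}$$

(a) Let $J$ be the all-ones matrix and take the regular simplex $G=I-J/n$. Then $XJ=0$ and $K=(1-e^{-1})I+e^{-1}J$, so (5) gives $dv=n/(e-1)$. For MMD-descent, $R_j=x_j/(e\sigma^2)$. By (10), stationarity reduces to $t^{d/2+1}e^{-t(1-1/n)/2}=e^{-1}$. This has a root $t\in(0,1)$ by the intermediate value theorem.

(b) Let $C_{ij}$ be the Legendre symbol of $i-j$ modulo $n$. This matrix is symmetric, with zero diagonal and $\pm1$ elsewhere, and satisfies $CJ=0$ and $C^2=nI-J$ (Paley, 1933). Take $G=I-J/n+C/\sqrt n$, so that $\varepsilon=n^{-1/2}+n^{-1}$. We have $G^2=2G$, so $G$ is positive semidefinite. Also $GJ=0$ and $GC=\sqrt n\,G$, whence $XJ=0$ and $XC=\sqrt n\,X$.

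Off the diagonal, $K_{ij}=\exp(-1+C_{ij}/\sqrt n)$. Hence

$$K=(1-a)I+aJ+bC,\qquad a=e^{-1}\cosh(n^{-1/2}),\quad b=e^{-1}\sinh(n^{-1/2}).$$

Thus $\lambda=1-a+b\sqrt n$ and $D=1-a+na>\lambda>0$. Since $\lambda\to1$ and $D/n\to1/e$, the claim follows from (5). ∎

## Appendix B. Proof of Proposition 1

Write $K_{ij}=k(x_i,x_j)$ and $\eta=\varepsilon+1/n$, so that $\eta\to0$. By (3) and (4),

$$K_{ii}=1,\qquad K_{ij}=e^{\,g_{ij}-(g_{ii}+g_{jj})/2}=e^{-1}+O(\varepsilon)\quad(i\ne j).$$

The repulsive force of both algorithms is

$$R_j=\frac1{n\sigma^2}\sum_iK_{ij}(x_j-x_i). \tag{6}$$

The summand is antisymmetric in $i$ and $j$, so $\sum_jR_j=0$. Moreover,

$$x_1^\top R_1=\frac1n\sum_{i\ne1}K_{i1}(g_{11}-g_{i1})=e^{-1}+O(\eta). \tag{7}$$

### B.1. Computing the SVGD Variance

Since $\nabla\log p(x)=-x$, a fixed point of (1) satisfies

$$R_j=\frac1n\sum_iK_{ij}x_i\qquad\text{for all }j. \tag{8}$$

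Averaging over $j$ gives $0=\frac1n\sum_i\bar K_ix_i$, where $\bar K_i=\frac1n\sum_jK_{ij}=e^{-1}+O(\eta)$. Subtract this from the equation for $j=1$ and take the inner product with $x_1$:

$$x_1^\top R_1=\frac{dv}{n}\sum_i(K_{i1}-\bar K_i)\,g_{i1}. \tag{9}$$

The term $i=1$ of the sum is $1-e^{-1}+O(\eta)$. In every other term, both factors are $O(\eta)$. Comparing with (7),

$$e^{-1}+O(\eta)=\frac{dv}{n}\Big(1-e^{-1}+O(\eta+n\eta^2)\Big).$$

Since $\eta\le n\eta^2\le2n\varepsilon^2+2/n\to0$, this proves (i). ∎

### B.2. Computing the MMD-Descent Variance

Put $t=\sigma^2/(1+\sigma^2)\in(0,1)$. The convolution of $\mathcal N(0,\sigma^2I_d)$ with $\mathcal N(0,I_d)$ is $\mathcal N(0,(1+\sigma^2)I_d)$, so

$$\mathbb E_{y\sim p}[k(x,y)]=t^{d/2}\exp\Big(-\frac{t\|x\|^2}{2\sigma^2}\Big). \tag{10}$$

Because $-\nabla_yk=\nabla_xk$ is bounded, the driving force in (2) is the gradient of (10). Taking the inner product of $\Delta^{\rm MMD}(x_1)=0$ with $x_1$ gives

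$$x_1^\top R_1=g_{11}\,t^{d/2+1}e^{-tg_{11}/2}.$$

Insert (7) and $g_{11}=1+O(\eta)$, and take logarithms. With $u=-\log t>0$,

$$(d+2)u+e^{-u}=2+O(\eta).$$

This forces $u=O(1/d)$. Then $e^{-u}=1+O(1/d)$, and the same equation gives $du=1+O(\eta+1/d)$. Finally, $e^u=1+1/(dv)$, so

$$\frac1v=d(e^u-1)=1+O(\eta+1/d).$$

This proves (ii). ∎
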